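\documentclass{amsart}
\usepackage[margin=27truemm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}

\title[Optimal rates with an asymmetric Bregman divergence]{Optimal convergence rates of a unified Euler--Lagrange system with an asymmetric Bregman divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
This paper determines how fast the Euler--Lagrange system of Toyoda, Nishioka, and Tanaka can converge when its Bregman divergence is not symmetric. Their Lyapunov theorems for general and for symmetric divergences are extended to a single theorem with weaker parameter conditions, governed by a symmetry coefficient $\kappa\in[0,1]$. For a $\sigma$-uniformly convex objective function, the resulting design improves the rate $\cO(\exp(-\sqrt{\sigma}\,t))$ to $\cO(\exp(-\sqrt{(1+\kappa)\sigma}\,t))$. A lower bound covering all time-varying parameters shows that this exponent is optimal for every $\kappa$. The minimax value of the Bregman divergence is obtained exactly at every finite time, and so is that of the objective function when no symmetry is assumed. Sharp exponents are also derived for a small constant damping and for the damping $C/t$. The loss caused by asymmetry concerns uniform guarantees: on each fixed problem, one constant damping attains every exponent below $\sqrt{2\sigma}$.
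\end{abstract}
\maketitle

\section{Introduction}
The speed of an accelerated gradient method is decided by a few coefficients that couple its state variables. Ordinary differential equation (ODE) models allow these coefficients to be read as a damping \cite{Su16}. With a Bregman divergence in place of the squared distance, such models describe accelerated mirror descent \cite{Kr15}, and they arise as Euler--Lagrange equations \cite{Wi16,Wi21,Ki23a}.

A continuous-time rate has a meaning only after the clock is fixed. The rates quoted here refer to the usual clock, in which $\ddot x$ and $\nabla f(x)$ have equal coefficients in the Euclidean case. In that case, a constant damping attains $\cO(\e^{-\sqrt{2\sigma}t})$ on $\sigma$-strongly convex functions \cite{Au22}, and no constant damping has a better exponent \cite{Pa26}. The same exponent appears in the ODE model \cite{Ki23b} of the information-theoretic exact method (ITEM) \cite{Ta23}, which is optimal in discrete time \cite{Dr22}. For a general Bregman divergence, the exponent obtained in \cite{Wi21,Ki23a,Ch26} is $\sqrt\sigma$. The lower bounds for Bregman methods in \cite{Dra22,Ag26} count gradient evaluations under relative smoothness and do not address this gap.

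Toyoda, Nishioka, and Tanaka \cite{To24} introduced a Lagrangian with three free parameter functions and gave sufficient conditions for an associated Lyapunov function to decrease. Their theorem has one version for arbitrary divergences and a stronger version for exactly symmetric ones. It leaves open what happens between the two, and whether other parameters or other proofs could give better rates. This paper answers both questions. Its contributions are the following:
\begin{enumerate}
\item A Lyapunov theorem is proved for an arbitrary symmetry coefficient $\kappa\in[0,1]$ (Theorem~\ref{thm:Lyap}). It contains Theorems 2 and 4 of \cite{To24} as special cases with $\kappa=0$ and $\kappa=1$, and it admits additional parameters even for $\kappa=0$.
\item Faster parameters are designed. The exponent $\sqrt\sigma$ becomes $\sqrt{(1+\kappa)\sigma}$, with explicit constants (Corollary~\ref{cor:hyp}). If the constants may depend on the problem, every exponent below $\sqrt{2\sigma}$ is attained without any symmetry (Theorem~\ref{thm:fixed}).
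\item No choice of the three parameter functions has a uniform exponent above $\sqrt{(1+\kappa)\sigma}$, and the finite-time bound on the Bregman divergence is exactly optimal (Theorem~\ref{thm:minimax}). In particular, the hyperbolic damping of \cite{Ki23a,To24} is exactly minimax optimal over all Bregman geometries, but is not optimal for any $\kappa>0$ when $\sigma>0$. A second lower bound treats weak damping (Theorem~\ref{thm:area}).
\end{enumerate}

Table~\ref{tab:rates} lists the rates. Setting $\kappa=0$ gives the rates that follow from \cite{To24} for an asymmetric divergence. Setting $\kappa=1$ gives the Euclidean exponents of \cite{Au22,Ki23b,At19}.

\begin{table}[htbp]
\centering\footnotesize
\caption{Rates for the symmetry coefficient $\kappa$, where $D_\kappa=(2+\kappa)\sqrt{\sigma/(1+\kappa)}$.}
\label{tab:rates}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{llll}
\hline
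Section & Damping & $f(x(t))-f(x^*)$ & Lower bound\\\hline
\ref{sec:const} & $D\le D_\kappa$ & $\cO(\exp(-\frac{1+\kappa}{2+\kappa}Dt))$ & Theorem~\ref{thm:area}\\
\ref{sec:const} & $D\ge D_\kappa$ & $\cO(\exp(-\frac{1+\kappa}{2}[D-\sqrt{D^2-4\sigma}]t))$ & not claimed\\
\ref{sec:hyp} & Eq.~\eqref{eq:hyp} & $\cO(1/\sinh^2(\sqrt{(1+\kappa)\sigma}\,t/2))$ & Theorem~\ref{thm:minimax}\\
\ref{sec:Ct} & $C/t$, $\frac{1-\kappa}{1+\kappa}<C\le3$ & $\cO(t^{-r})$, $r=\frac{(1+\kappa)C-1+\kappa}{1+2\kappa}$ & Theorem~\ref{thm:area}\\\hline
\end{tabular}
\end{table}

\section{Preliminaries and Notations}
\begin{itemize}
\item For a differentiable convex function $h$, write $\D_h(u,v)=h(u)-h(v)-\nabla h(v)^\top(u-v)\ge0$. Expanding both sides gives the three-point identity
\begin{equation}\label{eq:three}
[\nabla h(v)-\nabla h(w)]^\top(u-v)=\D_h(u,w)-\D_h(u,v)-\D_h(v,w).
\end{equation}
\item A function $f$ is $\sigma$-uniformly convex with respect to $h$ when $\D_f\ge\sigma\D_h$, that is, when $f-\sigma h$ is convex.
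\item For $\kappa\in[0,1]$, $h$ is called \emph{$\kappa$-symmetric at $x^*$} if, for every $u$,
\begin{equation}\label{eq:sym}
\D_h(u,x^*)\ge\kappa\D_h(x^*,u),\qquad \D_h(x^*,u)\ge\kappa\D_h(u,x^*).
\end{equation}
Every $h$ is $0$-symmetric, and a symmetric divergence has $\kappa=1$. This is a one-point version of the symmetry coefficient of Bauschke, Bolte, and Teboulle \cite{Ba17}, which gives an admissible $\kappa$ without knowledge of $x^*$. For example, $\kappa=2-\sqrt3$ is admissible for $h=\|\cdot\|_4^4+\|\cdot\|_2^2$.
\item Let $\cC_\kappa=\{(s_1,s_2): s_1+\kappa s_2\le0,\ \kappa s_1+s_2\le0\}$. Under Eq.~\eqref{eq:sym}, the pair of divergences is a nonnegative combination of $(1,\kappa)$ and $(\kappa,1)$. Hence
\begin{equation}\label{eq:cone}
s_1\D_h(x^*,u)+s_2\D_h(u,x^*)\le0\qquad\text{for }(s_1,s_2)\in\cC_\kappa.
\end{equation}
\item The abbreviations $q=1+\kappa$ and $\one=(1,\dots,1)^\top$ are used, and the argument $t$ is often dropped.
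\end{itemize}

\section{General Results for an Asymmetric Bregman Divergence}
The problem is to minimize $f$ over $\R^n$. The setting is that of \cite{To24}, with the coefficient $\kappa$ added.
\begin{assumption}\label{as:basic}\mbox{}
\begin{itemize}
\item The function $h$ is strongly convex and twice differentiable.
\item The function $f$ is differentiable, has a minimizer $x^*$, and is $\sigma$-uniformly convex with respect to $h$, where $\sigma\ge0$.
\item The function $h$ is $\kappa$-symmetric at $x^*$. For $\kappa=0$ this is no restriction.
\item The state equation \eqref{eq:state} below has a solution on the time interval under consideration.
\end{itemize}
\end{assumption}

\subsection{Lagrangian}
Let $\alpha,\delta,\eta$ be continuously differentiable functions of $t\ge t_0$, called the parameters. The Lagrangian of \cite{To24} is
\[
\mathcal L(x,v,t)=\e^{\delta}\bigl(\e^{\eta}\D_h(x+\e^{-\alpha}v,x)-f(x)\bigr).
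\]
By Theorem 1 of \cite{To24}, its Euler--Lagrange equation is the state equation
\begin{equation}\label{eq:state}
\dot x=a(z-x),\qquad \frac{\dd}{\dd t}\nabla h(z)=-b[\nabla h(z)-\nabla h(x)]-c\nabla f(x),
\end{equation}
where
\[
a=\e^{\alpha},\qquad b=\dot\delta+\dot\eta-\dot\alpha-\e^\alpha,\qquad c=\e^{\alpha-\eta}.
\]
\begin{remark}\label{rem:clock}
Using $\int\sqrt{ac}\,\dd t$ as the time variable divides $a,b,c$ by $\sqrt{ac}$. Thus the condition $ac=1$, equivalently $\eta=2\alpha$, only fixes the clock. Under this condition and $h=\frac12\|\cdot\|_2^2$, Eq.~\eqref{eq:state} reads $\ddot x+\dot\delta\dot x+\nabla f(x)=0$. Accordingly, $\dot\delta$ is called the damping coefficient.
\end{remark}

\subsection{Lyapunov Function}
Along a solution, put $F=f(x)-f(x^*)$ and
\begin{align*}
X&=\D_h(x,x^*), & Z&=\D_h(z,x^*), & K&=\D_h(x,z),\\
\bar X&=\D_h(x^*,x), & \bar Z&=\D_h(x^*,z), & \bar K&=\D_h(z,x).
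\end{align*}
Because $\nabla f(x^*)=0$, the shifted objective function
\[
\phi(u)=f(u)-f(x^*)-\sigma\D_h(u,x^*)
\]
is nonnegative. The Lyapunov function has four differentiable weights, subject to the following conditions. The weight $R$ may be negative.
\begin{assumption}\label{as:weights}
\[
\begin{dcases}
P\ge0,\quad aA=c(P+Q),\quad \dot A\le cP,\\
\bigl(\dot P-bP,\ aR\bigr)\in\cC_\kappa,\\
\bigl((b-\sigma c)P,\ \dot R-aR+\sigma(\dot A-cP)\bigr)\in\cC_\kappa,\\
\dot Q\le(a+b)Q,\quad bP+aR+(a+b)Q\ge0.
\end{dcases}
\]
\end{assumption}
\begin{theorem}\label{thm:Lyap}
Under Assumptions~\ref{as:basic} and \ref{as:weights}, the function $V=AF+P\bar Z+QK+RX$ is nonincreasing.
\end{theorem}
\begin{proof}
Let $G=\D_f(x^*,x)$. Then $\nabla f(x)^\top(x-x^*)=F+G$ and $\nabla f(x)^\top(z-x)=\dot F/a$. With $y=\nabla h(z)$, Eqs.~\eqref{eq:state} and \eqref{eq:three} give
\begin{align}
\dot{\bar Z}&=\dot y^\top(z-x^*)=-b(\bar Z+\bar K-\bar X)-c(F+G)-(c/a)\dot F,\notag\\
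\dot K&=[\nabla h(x)-y]^\top\dot x+\dot y^\top(z-x)=-(a+b)(K+\bar K)-(c/a)\dot F,\notag\\
\dot X&=a[\nabla h(x)-\nabla h(x^*)]^\top(z-x)=a(Z-X-\bar K).\label{eq:Xdot}
\end{align}
The terms with $\dot F$ cancel in $\dot V$ because $aA=c(P+Q)$. What remains is the identity
\begin{equation}\label{eq:Vdot}
\begin{split}
\dot V={}&(\dot A-cP)\phi(x)-cP(G-\sigma\bar X)\\
&+(\dot P-bP)\bar Z+aRZ\\
&+(b-\sigma c)P\bar X+[\dot R-aR+\sigma(\dot A-cP)]X\\
&+[\dot Q-(a+b)Q]K-[bP+aR+(a+b)Q]\bar K.
\end{split}
\end{equation}
The first line is nonpositive since $\phi\ge0$ and $G\ge\sigma\bar X$. The second and third are nonpositive by Eq.~\eqref{eq:cone}, and the fourth is nonpositive since $K,\bar K\ge0$.
\end{proof}

The faster rates come from the choice $R=-\sigma A$, for which $V$ controls $\phi(x)$ rather than $F$. The next theorem also recovers $F$, at the cost of the constant
\[
\Gamma_0=1,\qquad \Gamma_\kappa=\e\,(1+1/\kappa)\quad(\kappa>0).
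\]
\begin{theorem}\label{thm:bounds}
Let Assumption~\ref{as:basic} hold, and let a differentiable function $\nu$ and the parameters satisfy
\begin{equation}\label{eq:cond}
b=\sigma c,\qquad \dot\nu\le a,\qquad \dot\nu+\dot\eta\le(1+\kappa)b.
\end{equation}
Then $V=\e^\nu(\phi(x)+\e^\eta\bar Z)$ is nonincreasing. If also $\e^\eta\ge(1+\kappa)\sigma$, then $U=\e^\nu(F+\e^\eta\bar Z)$ satisfies $U(t)\le\Gamma_\kappa U(t_0)$.
\end{theorem}
\begin{proof}
Take $A=\e^\nu$, $P=\e^{\nu+\eta}$, $Q=0$, and $R=-\sigma A$. Then $cP=aA$ and $bP=\sigma aA=-aR$. The last two lines of Eq.~\eqref{eq:Vdot} vanish, and therefore
\begin{equation}\label{eq:key}
\dot V\le bP(\kappa\bar Z-Z).
\end{equation}
Symmetry has not been used so far. By Eq.~\eqref{eq:sym}, the right side is nonpositive.

Next, write $U=V+Y$ with $Y=\sigma AX$. Eq.~\eqref{eq:Xdot} and $\dot A\le aA$ imply
\begin{equation}\label{eq:Ydot}
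\dot Y\le bP(Z-\bar K).
\end{equation}
For $\kappa=0$, adding Eqs.~\eqref{eq:key} and \eqref{eq:Ydot} gives $\dot U\le0$.

For $\kappa>0$, let $u_s=x^*+s(z-x^*)$ and $\chi(s)=\D_h(u_s,x^*)$. Since
\[
s\chi'(s)=\D_h(u_s,x^*)+\D_h(x^*,u_s)\le(1+1/\kappa)\chi(s),
\]
one has $\chi(q)\le q^{1+1/\kappa}Z\le\e qZ$. Put $J=[\nabla h(x)-\nabla h(x^*)]^\top(z-x^*)$. Eq.~\eqref{eq:three} gives $\chi(s)-\D_h(u_s,x)=sJ-\bar X$. The value $s=q$ yields $J\le\e Z+\bar X/q$, and the value $s=1$ then yields
\[
Z-\bar K=J-\bar X\le\e Z-(\kappa/q)\bar X\le\e Z-(\kappa^2/q)X.
\]
Let $W=Y+\e V$. The additional hypothesis means $b\le a/q$, and $P\bar Z\le V$. Hence
\[
\dot W\le\e\kappa bP\bar Z-\frac{a\kappa^2}{q}Y
\le\frac{a\kappa^2}{q}(\Gamma_\kappa V-W)
\le\frac{a\kappa^2}{q}(\Gamma_\kappa U(t_0)-W).
\]
As $W(t_0)\le\Gamma_\kappa U(t_0)$, Gronwall's inequality gives $U\le W\le\Gamma_\kappa U(t_0)$.
\end{proof}

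\subsection{Comparison with Lyapunov Functions in Existing Studies}
In the present notation, Theorem 2 of \cite{To24} states that $\e^\nu(F+\e^\eta\bar Z)$ is nonincreasing if
\begin{equation}\label{eq:old}
\dot\nu\le a,\qquad \dot\nu+\dot\eta\le b,\qquad 0\le b\le\sigma c.
\end{equation}
Theorem 4 of \cite{To24} assumes a symmetric divergence, adds the term $\e^{\nu+\eta+\pi}X$, and requires
\[
\dot\nu\le a,\quad \dot\nu+\dot\eta-b+a\e^\pi\le0,\quad
b-\sigma c+(\dot\nu+\dot\eta+\dot\pi-a)\e^\pi\le0,\quad b+a\e^\pi\ge0.
\]
With $A=\e^\nu$, $P=\e^{\nu+\eta}$, and $Q=0$, these conditions imply Assumption~\ref{as:weights} for $(\kappa,R)=(0,0)$ and $(\kappa,R)=(1,\e^\pi P)$, respectively. Both theorems therefore follow from Theorem~\ref{thm:Lyap}. Eq.~\eqref{eq:cond} gains the factor $1+\kappa$ over Eq.~\eqref{eq:old}, and the weight $Q$ removes the restriction $b\ge0$ (Remark~\ref{rem:Q}).

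The individual terms have precedents. A negative multiple of $\|x-x^*\|_2^2$ is used in \cite{Au22}. For constant $a=b=\sigma c$, Lemma 4.1 of \cite{Ch26} differentiates $\phi(x)+\sigma\bar Z$ and obtains the term $-Z$ of Eq.~\eqref{eq:key}, which is then discarded. The energy $F+\sigma K$ appears in Appendix F of \cite{Xu26}. A gain from the symmetry coefficient is known for unaccelerated mirror descent \cite{Ba17,Ha21}.

\section{Parameter Design with the Symmetry Coefficient}
This section fixes the clock by $\eta=2\alpha$, so that $c=1/a$ and $b=\dot\delta+\dot\alpha-a$. Each subsection lists its parameters first and then verifies them.

\subsection{Case of Constant Damping Coefficient $D$}\label{sec:const}
Let $\sigma>0$, $\dot\delta=D>0$, and $D_\kappa=(1+q)\sqrt{\sigma/q}$. The remaining parameters are
\begin{equation}\label{eq:const}
b=\begin{dcases}D/(1+q)&(D\le D_\kappa),\\ [D-\sqrt{D^2-4\sigma}]/2&(D\ge D_\kappa),\end{dcases}
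\qquad a=D-b,\qquad r=qb,\qquad \nu=rt.
\end{equation}
In the first case, $a=qb$ and $ab\le\sigma$. In the second, $ab=\sigma$ and $b\le\sqrt{\sigma/q}$, so $a\ge qb$. In both cases $f$ is $ab$-uniformly convex, and Theorem~\ref{thm:bounds} applies with $ab$ in place of $\sigma$.
\begin{corollary}\label{cor:const}
Under Assumption~\ref{as:basic} and Eq.~\eqref{eq:const},
\[
F(t)+a^2\bar Z(t)\le\Gamma_\kappa\e^{-r(t-t_0)}[F(t_0)+a^2\bar Z(t_0)].
\]
In particular, $D=D_\kappa$ gives $r=\sqrt{(1+\kappa)\sigma}$.
\end{corollary}

Near $x^*$, the divergence is almost symmetric. The exponents for $\kappa=1$ are therefore available asymptotically for every $h$, with constants that depend on the problem.
\begin{theorem}\label{thm:fixed}
Let Assumption~\ref{as:basic} hold on $[t_0,+\infty)$ with $\sigma>0$ and without any symmetry. Use the parameters \eqref{eq:const} computed for $\kappa=1$. Then $F=\cO(\e^{-r't})$ for every $r'\in(0,r)$. The value $r'=r$ is also allowed if $\|\nabla^2h(u)-\nabla^2h(x^*)\|=\cO(\|u-x^*\|^\gamma)$ as $u\to x^*$ for some $\gamma>0$. For $D=3\sqrt{\sigma/2}$, the exponent is $r=\sqrt{2\sigma}$.
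\end{theorem}
\begin{proof}
Replace $\sigma$ by $ab$, also in $\phi$, and let $V=\e^{rt}(\phi(x)+a^2\bar Z)$ with $r=2b$. The derivation of Eq.~\eqref{eq:key} gives $\dot V\le bP(\bar Z-Z)\le bV$. Thus $\bar Z=\cO(\e^{-bt})$, and $z\to x^*$ exponentially by strong convexity.

Let $H=\nabla^2h(x^*)$, which is positive definite. By Taylor's theorem, both $Z$ and $\bar Z$ equal $\frac12(z-x^*)^\top H(z-x^*)(1+o(1))$. Hence $\bar Z-Z\le\varepsilon(t)\bar Z$ for a continuous $\varepsilon(t)\ge0$ tending to zero, and $\dot V\le b\varepsilon V$. Under the H\"older condition, one can take $\varepsilon(t)=\cO(\|z-x^*\|^\gamma)$, which is integrable. In either case, $\phi(x)$ and $\|z-x^*\|^2$ are $\cO(\e^{-r't})$.

Finally, $\dot x=a(z-x)$ with $a\ge r>r'/2$ gives $\|x-x^*\|=\cO(\e^{-r't/2})$. The claim follows from $F=\phi(x)+abX$ and $X=\cO(\|x-x^*\|^2)$.
\end{proof}

\subsection{Case of Hyperbolic Damping Coefficient}\label{sec:hyp}
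Let $t_0>0$ and $\omega=\sqrt{(1+\kappa)\sigma}$. The parameters and weights are
\begin{equation}\label{eq:hyp}
\begin{dcases}
a=a_*(t)=\frac{\omega}{\tanh(\omega t/2)},\qquad
\dot\delta=\frac32a_*+\frac{(1-\kappa)\sigma}{2a_*},\\
\e^{\nu}=A_*(t)=\frac{\sinh^2(\omega t/2)}{\omega^2},\qquad
\e^{\nu+\eta}=P_*(t)=\cosh^2(\omega t/2).
\end{dcases}
\end{equation}
For $\sigma=0$ they are read as $a_*=2/t$, $A_*=t^2/4$, and $P_*=1$. The case $\kappa=0$ is the model of \cite{Ki23a,To24}. The Euclidean case with $\kappa=1$ is the ITEM ODE of \cite{Ki23b}, up to the clock.

The functions in Eq.~\eqref{eq:hyp} satisfy
\begin{equation}\label{eq:ric}
2\dot a_*=\omega^2-a_*^2<0,\qquad \dot A_*=a_*A_*,\qquad P_*=a_*^2A_*=1+\omega^2A_*.
\end{equation}
It follows that $b=\sigma/a_*$, $\dot\nu=a_*$, and $\dot\nu+\dot\eta=\omega^2/a_*=qb$. Thus Eq.~\eqref{eq:cond} holds with equalities, and $\e^\eta>q\sigma$.

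For a start from rest, $x(t_0)=z(t_0)=x_0$, the initial error is measured by
\begin{equation}\label{eq:E0}
E_0=A_*(t_0)[f(x_0)-f(x^*)]+[1+\sigma A_*(t_0)]\D_h(x^*,x_0),
\end{equation}
which has the form of the initial energy in \cite{Ki23a,To24}.
\begin{corollary}\label{cor:hyp}
Under Assumption~\ref{as:basic} and Eq.~\eqref{eq:hyp}, a solution started from rest satisfies
\[
A_*(t)\phi(x(t))+P_*(t)\D_h(x^*,z(t))\le E_0,\qquad
f(x(t))-f(x^*)\le\frac{(1+\kappa)\Gamma_\kappa E_0}{A_*(t)}.
\]
\end{corollary}
\begin{proof}
At $t_0$ one has $\bar Z=\bar X$, so $E_0-V(t_0)=\sigma A_*(X-\kappa\bar X)\ge0$. Moreover, $P_*\le q(1+\sigma A_*)$ gives $U(t_0)\le qE_0$. Theorem~\ref{thm:bounds} now gives both inequalities.
\end{proof}

\subsection{Case of Damping Coefficient $C/t$}\label{sec:Ct}
Let $\sigma=0$, $t_0>0$, and $\dot\delta=C/t$ with $(1-\kappa)/(1+\kappa)<C\le3$. The remaining parameters are
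\begin{equation}\label{eq:Ct}
d=\frac{\kappa(3-C)}{1+2\kappa},\qquad r=C-1+d>0,\qquad a=\frac rt,\qquad b=-\frac dt.
\end{equation}
\begin{corollary}\label{cor:Ct}
Under Assumption~\ref{as:basic} and Eq.~\eqref{eq:Ct}, $t^rF+rt^{r-2}(r\bar Z+dX)$ is nonincreasing. In particular, $F=\cO(t^{-r})$.
\end{corollary}
\begin{proof}
Take $A=t^r$, $P=r^2t^{r-2}$, $Q=0$, and $R=(d/r)P$. Then $\dot A=aA=cP$ and $bP+aR=0$. The two pairs in Assumption~\ref{as:weights} are
\[
\frac{(3-C)P}{(1+2\kappa)t}\,(-1,\kappa)\qquad\text{and}\qquad-\frac1t\,(dP,2R).
\]
Both belong to $\cC_\kappa$, so Theorem~\ref{thm:Lyap} applies.
\end{proof}
\begin{remark}\label{rem:Q}
Let $1<C<3$ and $a=\lambda/t$ with $C-1<\lambda\le2$. This includes the choice $\lambda=2C/3$ of \cite{To24}. Here $b=(C-1-\lambda)/t<0$, so neither Lyapunov theorem of \cite{To24} applies to an asymmetric divergence. Take
\[
A=t^{C-1},\quad P=\lambda(C-1)t^{C-3},\quad Q=\lambda(\lambda-C+1)t^{C-3},\quad R=0.
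\]
Then $aA=c(P+Q)$, $\dot A=cP$, $\dot P-bP=(\lambda-2)P/t$, $\dot Q-(a+b)Q=-2Q/t$, and $bP+(a+b)Q=0$. Assumption~\ref{as:weights} holds with $\kappa=0$, and $F=\cO(t^{-(C-1)})$ for every $h$.
\end{remark}

\section{Optimality of the Convergence Rates}
This section bounds the solutions themselves from below, so its conclusions do not depend on a choice of Lyapunov function. For fixed $\sigma$ and $\kappa$, a \emph{problem} is a triple $(h,f,x^*)$ satisfying Assumption~\ref{as:basic} in some finite dimension.

\subsection{Case of Arbitrary Time-Varying Parameters}
The next theorem is a converse of the first inequality in Corollary~\ref{cor:hyp}. The quantities $A_*$, $P_*$, and $E_0$ are those of Eqs.~\eqref{eq:hyp} and \eqref{eq:E0}, whatever parameters are used.
\begin{theorem}\label{thm:minimax}
Let $\kappa\in[0,1]$, $\sigma\ge0$, and $0<t_0<T$. Take arbitrary parameters on $[t_0,T]$ with $\eta=2\alpha$, and numbers $\xi,\zeta>0$ with $A_*(T)\xi+P_*(T)\zeta<1$. Then there are a problem and a point $x_0$ such that the solution started from rest at $x_0$ is unique and satisfies
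\[
0<E_0\le1,\qquad \phi(x(T))\ge\xi,\qquad \D_h(x^*,z(T))\ge\zeta.
\]
Consequently, with the infimum over all such parameters and the supremum over all problems and starts from rest with $E_0>0$,
\begin{gather*}
\inf\sup\frac{\D_h(x^*,z(T))}{E_0}=\frac{1}{\cosh^2(\sqrt{(1+\kappa)\sigma}\,T/2)},\\
\frac1{A_*(T)}\le\inf\sup\frac{f(x(T))-f(x^*)}{E_0}\le\frac{(1+\kappa)\Gamma_\kappa}{A_*(T)}.
\end{gather*}
The parameters \eqref{eq:hyp} attain the first infimum. For $\kappa=0$, they also attain the second, which equals $1/A_*(T)$.
\end{theorem}

The hard objective function releases its coordinates one at a time. This device goes back to Nemirovski and Yudin \cite{Ne83}, and the smoothed maximum below is modeled on the Euclidean construction of Drori and Taylor \cite{Dr22}. A flow has no oracle calls to count, so the proof must bound the time needed to release each coordinate. It also needs a function $h$ that keeps this time as long as in the Euclidean case while being as asymmetric as $\kappa$ allows. The following definition isolates these two properties.

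\begin{definition}
Let $I\supset[0,1]$ be an open interval and $\vartheta>0$. An \emph{$(m,\vartheta)$-block} is a function $\psi\in C^2(I)$ with $\psi''>0$ and $\psi'(I)=\R$ such that
\[
\psi(0)=\psi'(0)=0,\quad \psi'(1)=m,\quad \D_\psi(0,1)=1,\quad
\D_\psi(v,1)\ge\vartheta(1-v)^2\quad(v\in I).
\]
\end{definition}
Note that $\D_\psi(1,0)=\psi(1)=m-1$. The function $v^2$ is a $(2,1)$-block. Appendix~\ref{app:block} constructs $\kappa$-symmetric blocks with $(m,\vartheta)$ arbitrarily close to $(1+\kappa,1)$.

\begin{lemma}\label{lem:chain}
Let $\psi$ be an $(m,\vartheta)$-block. Let $\Phi,S\in C^1[t_0,T]$ be positive, with negative derivatives, and suppose that
\begin{equation}\label{eq:profile}
(\Phi+\sigma mS)^2<4\vartheta\dot\Phi\dot S\qquad\text{on }[t_0,T].
\end{equation}
Let $a,b,c$ be continuous with $a>0$ and $ac=1$, and let $\varepsilon>0$. Then there are weights $s_0,\dots,s_N>0$ with sum $S(t_0)$, and a convex function $\phi\ge0$ with bounded Lipschitz gradient, $\phi(0)=0$, and $\phi(\one)\le\Phi(t_0)$, having the following property. For
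\[
h(x)=\sum_{i=0}^Ns_i\psi(x_i),\qquad f=\sigma h+\phi,
\]
every solution of Eq.~\eqref{eq:state} on $[t_0,T]$ with $x(t_0)=z(t_0)=\one$ satisfies
\[
\phi(x(T))\ge\Phi(T)-\varepsilon,\qquad \D_h(0,z(T))\ge S(T).
\]
\end{lemma}
\begin{proof}
\emph{Step 1: construction.} Decrease $\varepsilon$ so that Eq.~\eqref{eq:profile} remains true when its left side is multiplied by $(1+\varepsilon)^2$. Let $\tau=(T-t_0)/N$ and $\mu=\tau^2$. For $0\le i\le N$, put
\[
t_i=t_0+i\tau,\quad \Phi_i=\Phi(t_i),\quad S_i=S(t_i),\quad
s_i=S_i-S_{i+1},\quad w_i=\Phi_i+\sigma mS_i,
\]
where $S_{N+1}=0$. As $N\to\infty$, one has $s_i/\tau=-\dot S(t_i)+o(1)$ and $(\Phi_i-\Phi_{i+1})/\tau=-\dot\Phi(t_i)+o(1)$ uniformly in $i<N$. Hence, for large $N$,
\begin{equation}\label{eq:mesh}
\frac{(1+\varepsilon)^2\tau^2w_i^2}{4\vartheta s_i}+\mu<\Phi_i-\Phi_{i+1}\qquad(i<N).
\end{equation}
Define
\[
\ell_i(x)=w_ix_i-\sigma m\sum_{j\ge i}s_jx_j,\qquad
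\phi(x)=\max_{\lambda\ge0,\ \sum_i\lambda_i\le1}
\Bigl\{\sum_{i=0}^N\lambda_i\ell_i(x)-\frac\mu2\|\lambda\|_2^2\Bigr\}.
\]
The maximizer $\lambda(x)$ is the Euclidean projection of $\ell(x)/\mu$ onto the feasible set. Thus $\phi$ is convex, and its gradient $\sum_i\lambda_i(x)\nabla\ell_i$ is bounded and Lipschitz. Also $\phi\ge0=\phi(0)$ and $\phi\ge\ell_N-\mu/2$. Since $\ell_i(\one)=\Phi_i$, one has $\phi(\one)\le\Phi_0$.

Fix $u_0>0$ with $[1-u_0,1+u_0]\subset I$. For $i<N$, consider the open set
\[
\Omega_i=\bigl\{x:\ |1-x_i|<u_0,\ \ \ell_i(x)>\mu+\max\{0,\ell_{i+1}(x),\dots,\ell_N(x)\}\bigr\}.
\]
On $\Omega_i$, moving unused mass, or mass from an index $j>i$, to the index $i$ would increase the maximized expression. Therefore $\sum_{k\le i}\lambda_k=1$ there, and
\begin{equation}\label{eq:partial}
\partial_jf(x)=\sigma s_j[\psi'(x_j)-m]+\lambda_jw_j\quad(j\ge i),\qquad \lambda_j=0\quad(j>i).
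\end{equation}

\emph{Step 2: induction.} The claim is that, for large $N$ and every $i\le N$,
\begin{equation}\label{eq:claim}
x_j(t_i)=z_j(t_i)=1\qquad\text{for all }j\ge i.
\end{equation}
It holds for $i=0$. Suppose that it holds for some $i<N$. Then $\ell_j(x(t_i))=\Phi_j$ for $j\ge i$, so $x(t_i)\in\Omega_i$ by Eq.~\eqref{eq:mesh}. Let $t'$ be the first exit time from $\Omega_i$ in $[t_i,t_{i+1}]$, or $t'=t_{i+1}$ if there is none.

For $j>i$, Eq.~\eqref{eq:partial} shows that $(x_j,\psi'(z_j))$ solves a closed, locally Lipschitz planar system on $[t_i,t']$. The point $(1,m)$ is an equilibrium of this system. Hence $x_j=z_j=1$ and $\ell_j(x)=\Phi_j$ on $[t_i,t']$ for $j>i$. It remains to show $x(t')\in\Omega_i$, which forces $t'=t_{i+1}$.

\emph{Step 3: motion of the $i$th coordinate.} Let
\[
u=1-x_i,\qquad y=m-\psi'(z_i),\qquad
\Psi(s)=\sup_{v\in I}\{s(1-v)-\D_\psi(v,1)\}.
\]
The supremum is attained where $\psi'(v)=m-s$. Thus $\Psi'(y)=1-z_i$, the function $\Psi'$ is increasing, and $\Psi(0)=\Psi'(0)=0$. The definition of a block gives $\Psi(s)\le s^2/(4\vartheta)$. By Eqs.~\eqref{eq:state} and \eqref{eq:partial}, on $[t_i,t']$,
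\[
\dot u=a[\Psi'(y)-u],\qquad
\dot y=-by+(b-\sigma c)[m-\psi'(x_i)]+c\lambda_iw_i/s_i,
\]
with $u(t_i)=y(t_i)=0$.

Put $g=c(t_i)w_i/s_i$. The product $\tau g$ lies between two positive constants independent of $i$ and $N$. The coefficient $b$ and the middle term of $\dot y$ are bounded independently of $i$ and $N$, because $|u|\le u_0$. Furthermore, $0\le\lambda_i\le1$, and $\log a$ and $\log c$ are uniformly continuous. Variation of constants therefore gives, for large $N$ and uniformly in $i$,
\[
|y(t)|\le(1+\varepsilon)g\,(t-t_i),\qquad a(t)\le(1+\varepsilon)a(t_i)\qquad(t_i\le t\le t').
\]
In particular, $y$ is bounded uniformly. The formula
\[
u(t)=\int_{t_i}^ta(s)\,\e^{-\int_s^ta}\,\Psi'(y(s))\,\dd s
\]
then shows $|u|=\cO(\tau)$, so $|u(t')|<u_0$ for large $N$. Together with $ac=1$, it also shows
\[
u(t')\le(1+\varepsilon)a(t_i)\int_0^\tau\Psi'((1+\varepsilon)gs)\,\dd s
=\frac{a(t_i)}{g}\Psi((1+\varepsilon)g\tau)
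\le\frac{(1+\varepsilon)^2\tau^2w_i}{4\vartheta s_i}.
\]
Since $0<w_i-\sigma ms_i\le w_i$, Eq.~\eqref{eq:mesh} yields
\[
\ell_i(x(t'))=\Phi_i-(w_i-\sigma ms_i)u(t')>\Phi_{i+1}+\mu.
\]
Hence $x(t')\in\Omega_i$, and Eq.~\eqref{eq:claim} holds for $i+1$.

\emph{Step 4: final time.} Eq.~\eqref{eq:claim} gives $x_N(T)=z_N(T)=1$. Thus $\D_h(0,z(T))\ge s_N\D_\psi(0,1)=S(T)$, and $\phi(x(T))\ge\Phi(T)-\mu/2\ge\Phi(T)-\varepsilon$ for large $N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
Choose $\xi'>\xi$ with $A_*(T)\xi'+P_*(T)\zeta<1$. Put $\Delta=a_*(T)-\omega^2/a_*(T)>0$ and $\theta_0=(\xi'+\omega^2\zeta)/\Delta$. For $\theta\ge\theta_0$, define
\[
\Phi(t)=\xi'+\theta[a_*(t)-a_*(T)],\qquad
S(t)=\zeta+\theta\Bigl[\frac1{a_*(T)}-\frac1{a_*(t)}\Bigr].
\]
These functions are positive with negative derivatives on $[t_0,T]$. By Eq.~\eqref{eq:ric},
\[
\Phi+\omega^2S=-2\theta\frac{\dot a_*}{a_*}-(\theta-\theta_0)\Delta,\qquad
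2\sqrt{\dot\Phi\dot S}=-2\theta\frac{\dot a_*}{a_*}.
\]
For $\theta=\theta_0$, it follows that
\[
\frac{\dd}{\dd t}(A_*\Phi+P_*S)=a_*A_*(\Phi+\omega^2S)+2\theta A_*\dot a_*=0.
\]
Hence any $\theta$ slightly above $\theta_0$ satisfies
\begin{equation}\label{eq:strict}
(\Phi+\omega^2S)^2<4\dot\Phi\dot S\ \text{ on }[t_0,T],\qquad
\bigl[A_*\Phi+(1+\omega^2A_*)S\bigr](t_0)<1.
\end{equation}

Fix such a $\theta$. Lemma~\ref{lem:block} provides a strongly convex block on $\R$, $\kappa$-symmetric at $0$, with $\sigma m\le\omega^2+2\sigma\varepsilon$ and $\vartheta=1-\varepsilon$. For small $\varepsilon<\xi'-\xi$, Eq.~\eqref{eq:strict} implies both Eq.~\eqref{eq:profile} and $[A_*\Phi+(1+\sigma mA_*)S](t_0)<1$.

Apply Lemma~\ref{lem:chain}, and set $x^*=0$ and $x_0=\one$. Eq.~\eqref{eq:sym} is preserved under weighted sums, and the solution exists uniquely by Appendix~\ref{app:exist}. Thus $(h,f,0)$ is a problem. Its shifted objective function is the function $\phi$ of the lemma, because $\D_h(\cdot,0)=h$. Finally, $\D_h(0,\one)=S(t_0)$ and $h(\one)=(m-1)S(t_0)$ give
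\[
0<E_0\le\bigl[A_*\Phi+(1+\sigma mA_*)S\bigr](t_0)<1.
\]
This proves the first statement. The minimax lower bounds follow from $F\ge\phi(x)$ by letting $(\xi,\zeta)$ tend to $(0,1/P_*(T))$ and to $(1/A_*(T),0)$. The upper bounds are Corollary~\ref{cor:hyp}.
\end{proof}

\begin{remark}
If $h$ may be defined on an open cube, a weighted entropy already forces the lower bound for $\kappa=0$. Let $\mathcal H(u)=u\log u+(1-u)\log(1-u)$, $0<u_1<1/2<u_*<1$, and
\[
\psi(v)=\D_{\mathcal H}(u_*+v(u_1-u_*),u_*)/\D_{\mathcal H}(u_*,u_1).
\]
The refined Pinsker inequality \cite{Or05} states that $\D_{\mathcal H}(u,u_1)\ge\frac{\log((1-u_1)/u_1)}{1-2u_1}(u-u_1)^2$ for $u\in(0,1)$. As $u_1\to0$, one has $\D_{\mathcal H}(u_*,u_1)\sim u_*\log(1/u_1)$, while $\D_{\mathcal H}(u_1,u_*)$ stays bounded. So $\psi$ is a block with $(m,\vartheta)\to(1,u_*)$, and $u_*$ can be taken close to $1$. Solutions exist on $[t_0,T]$: as long as $z$ is in the cube, $x$ stays in a fixed compact subset of it, so $\nabla h(z)$ stays bounded.
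\end{remark}

\subsection{Case of Prescribed Weak Damping}
For parameters on $[t_0,+\infty)$, call $\nu$ a \emph{uniform rate} if there is a constant $L$ such that
\[
F(t)+\e^{\eta(t)}\bar Z(t)\le L\e^{-\nu(t)}[F+X+\bar Z](t_0)\qquad(t\ge t_0)
\]
for all problems and all initial states. Theorem 3 of \cite{To24} and Corollaries~\ref{cor:const} and \ref{cor:Ct} provide rates of this type. Such rates are limited by the speed at which the flow contracts area.
\begin{theorem}\label{thm:area}
Let $\nu$ be a uniform rate, and let $p>1$ satisfy $\kappa\le\min\{p-1,1/(p-1)\}$. Then $(2p-1)\nu-p(\delta-\alpha)-\eta$ is bounded above on $[t_0,+\infty)$.
\end{theorem}
\begin{proof}
On $\R$, with $0<\varepsilon\le1$ and $x^*=0$, take
\[
h(x)=g(x^2)+\varepsilon x^2,\quad g(s)=(s+\varepsilon^2)^{p/2}-\varepsilon^p,\quad
f(x)=\sigma h(x)+\sqrt{x^2+\varepsilon^2}-\varepsilon.
\]
The function $h$ is smooth and strongly convex. For $s>0$, $sg'-g$ has the sign of $p-2$ by the convexity or concavity of $g$, and $2sg'-pg=p\varepsilon^2[\varepsilon^{p-2}-(s+\varepsilon^2)^{p/2-1}]$ has the opposite sign. So $xh'(x)/h(x)$ lies between $2$ and $p$. Equivalently, $\D_h(0,x)/\D_h(x,0)$ lies between $1$ and $p-1$, and $h$ is $\kappa$-symmetric at $0$. Solutions are global by Appendix~\ref{app:exist}.

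In the coordinates $(x,y)=(x,h'(z))$, the vector field of Eq.~\eqref{eq:state} has divergence $-(a+b)$. The initial states with $|x|,|z|\le1$ fill a rectangle of area $4h'(1)$. By Liouville's formula, its image at time $t$ has area $4h'(1)\exp(-\int_{t_0}^t(a+b))$.

On this rectangle, $F+X+\bar Z\le L_0$ with $L_0$ independent of $\varepsilon$. Put $\Theta=LL_0\e^{-\nu(t)}$ and $\rho=(\Theta\e^{-\eta(t)})^{1/p}$. On the image, $F\le\Theta$ gives $|x|\le\Theta+\varepsilon$. Also $\bar Z=\sup_v\{yv-h(v)\}\le\rho^p$ gives $|y|\le(\rho^p+h(\rho))/\rho$. Comparing areas and letting $\varepsilon\to0$ at fixed $t$ yields
\[
4p\exp\Bigl(-\int_{t_0}^t(a+b)\Bigr)\le8\,\Theta^{2-1/p}\e^{-(1-1/p)\eta(t)}.
\]
Since $a+b=\dot\delta+\dot\eta-\dot\alpha$, taking logarithms proves the claim.
\end{proof}
For $\eta=2\alpha$, the theorem reads $(2p-1)\nu\le p\delta+(2-p)\alpha+\text{const}$. Two cases are of interest.
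\begin{itemize}
\item Let $\dot\delta=D$, let $\alpha$ be any constant, and let $\nu=rt$. The choice $p=1+1/\kappa$ (or $p\to\infty$ if $\kappa=0$) gives $r\le(1+\kappa)D/(2+\kappa)$. Corollary~\ref{cor:const} is therefore sharp for $D\le D_\kappa$.
\item Let $\dot\delta=C/t$, let $a=\lambda/t$ with any $\lambda>0$, and let $\nu=r\log t$. The choice $p=1+\kappa$ (or $p\downarrow1$ if $\kappa=0$) gives $r\le[(1+\kappa)C-1+\kappa]/(1+2\kappa)$. Corollary~\ref{cor:Ct} is therefore sharp. In particular, for $C<3$ the exponent $2C/3$ of \cite{At19,To24} is not a uniform rate of these systems for any $\kappa<1$.
\end{itemize}

\section{Concluding Remarks}
This paper extended the Lyapunov analysis of \cite{To24} to every degree of symmetry and showed that the best uniform exponent of the Euler--Lagrange system is $\sqrt{(1+\kappa)\sigma}$. The factor $\sqrt2$ between the Euclidean and the general uniform rates is thus a property of the system, and no choice of parameters removes it.

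The results have the following limits. They concern continuous time only. The hard problems of Theorem~\ref{thm:minimax}, including their dimension, depend on $T$ and on the parameters, which is consistent with Theorem~\ref{thm:fixed}. For $\kappa>0$, the minimax objective value is determined only up to the factor $(1+\kappa)\Gamma_\kappa$. Finally, the lower bounds use symmetry at $x^*$. If Eq.~\eqref{eq:sym} is imposed at all pairs of points, the upper bounds remain valid, but their optimality for $0<\kappa<1$ is not settled here.

\appendix
\section{Construction of the Blocks}\label{app:block}
\begin{lemma}\label{lem:block}
For $\kappa\in[0,1]$ and $\varepsilon\in(0,1)$, there is a strongly convex $(m,1-\varepsilon)$-block on $\R$ that is $\kappa$-symmetric at $0$ and has $m\le1+\kappa+2\varepsilon$.
\end{lemma}
\begin{proof}
For $\kappa=1$, take $\psi(v)=v^2$. Otherwise choose $k\in(\kappa,1)$ with $k\le\kappa+\varepsilon$, and put $p=1+1/k>2$. Choose $M>0$ so large that $1+Ms^p\ge(1-\varepsilon)(1+s)^2$ for all $s\ge0$. Define
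\[
\psi_0(v)=\begin{cases}kv^p&(v\ge0),\\ M|v|^p&(v<0),\end{cases}
\qquad \psi(v)=(1-\varepsilon)\psi_0(v)+\varepsilon v^2.
\]
Then $\psi$ is $C^2$ and strongly convex, and $m=(1-\varepsilon)(1+k)+2\varepsilon\le1+\kappa+2\varepsilon$. Moreover,
\[
\D_\psi(v,0)=\psi(v),\qquad \D_\psi(0,v)=(1-\varepsilon)\psi_0(v)/k+\varepsilon v^2\in[\psi(v),\psi(v)/k].
\]
This proves $\kappa$-symmetry at $0$ and $\D_\psi(0,1)=1$.

It remains to bound $\D_{\psi_0}(v,1)=\psi_0(v)+1-(1+k)v$ from below. For $v\ge0$, the weighted arithmetic--geometric mean inequality gives $kv^p+(1-k)v\ge v^{kp+1-k}=v^2$, which is $\D_{\psi_0}(v,1)\ge(1-v)^2$. For $v<0$, the choice of $M$ gives $\D_{\psi_0}(v,1)\ge(1-\varepsilon)(1-v)^2$. Therefore
\[
\D_\psi(v,1)\ge[(1-\varepsilon)^2+\varepsilon](1-v)^2\ge(1-\varepsilon)(1-v)^2.\qedhere
\]
\end{proof}

\section{Existence of Solutions for the Hard Problems}\label{app:exist}
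In the proofs of Theorems~\ref{thm:minimax} and \ref{thm:area}, $h$ is $C^2$ and strongly convex, and $\nabla f-\sigma\nabla h$ is bounded and Lipschitz. In the variables $(x,y)=(x,\nabla h(z))$, Eq.~\eqref{eq:state} is therefore locally Lipschitz and has a unique local solution. For these functions $h$, the quantities $1+\|\nabla h(u)\|$ and $1+\|u\|^\gamma$ are comparable for some $\gamma\ge1$. On a bounded time interval, there is thus a constant $L$ with
\[
\|\dot x\|\le L(1+\|x\|+\|y\|^{1/\gamma}),\qquad \|\dot y\|\le L(1+\|x\|^\gamma+\|y\|).
\]
Hence $1+\|x\|^\gamma+\|y\|$ grows at most exponentially, and the solution exists on the whole interval.

\end{document}
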